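# Convex Neural Networks Have Few Neurons under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of hidden units is free and the output weights carry an $L^1$ penalty, training a neural network is a convex problem. On $n$ examples it has a global optimum with at most $n$ units, a bound that cannot be improved in the worst case. We show that a little continuous noise in the targets, or in the margins of a classifier, makes the exact optimum much smaller. For every convex loss and all inputs in $\mathbb R^d$, with the noise level fixed and the total weight bounded, $O(n^{d/(2d+1)})$ threshold units suffice with high probability. We prove a matching lower bound. For rectified units the optimal exponent is $d/(2d+3)$, and for tanh units with bounded input weights $O(\log^{d+1}n)$ units suffice.

## 1 Introduction

This paper concerns the size of the network that solves the convex training problem of Bengio et al. (2006). Their Theorem 3.1 says that, with the hinge loss and an $L^1$ penalty, $n+1$ hidden units suffice at the global optimum. Their Theorem 4.1 says that the incremental algorithm ConvexNN is at the global optimum when it stops. They also observe that far fewer than $n$ units are used in practice, which neither theorem explains.

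We were led to the question by the fact that each additional unit corresponds to an additional tie: all active units have the same correlation with the gradient of the loss. Noise should make a large number of ties unlikely. We prove that **the number of hidden units at the exact optimum is bounded by a quantity that depends only on the class of networks and on the noise, and not on the loss, the target or the penalty coefficient**. For threshold units, noise of scale $\sigma$ and an optimum of total weight at most $B$, the bound $n+1$ becomes, up to constants,

$$\min\left\{n,\ \left(B^2n/\sigma^2\right)^{d/(2d+1)}\right\},$$

and this order is attained. The target need not be sparse, the inputs are arbitrary, and the loss need not be smooth or strongly convex.

The price is an assumption of continuous noise. In regression this is the usual observation noise, and the training problem is left unchanged. In classification it is a small random perturbation of the margins. We show that without it a linear number of units can be necessary, even in the plane and with total weight below 3.

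**Representer Theorems, Approximate Sparsity, and Degrees of Freedom**

We consider predictors $\hat y(x)=\sum_i w_ih_i(x)$, whose units belong to a class $\mathcal H$. With $\tilde x=(x,1)$, the main examples are threshold units $\operatorname{sign}(v\cdot\tilde x)$, where $\operatorname{sign}(0)=1$, rectified units $(v\cdot\tilde x)_+$ with $\|v\|=1$, and $\tanh(v\cdot\tilde x)$.

The argument behind the bound $n+1$ comes from (Rätsch, Demiriz and Bennett, 2002). It has since been extended to general losses and regularizers (Rosset et al., 2007; Boyer et al., 2019). Bounds of this kind underlie the theory of rectified networks (Pilanci and Ergen, 2020; Parhi and Nowak, 2021) and of threshold networks (Ergen et al., 2023). They are all linear in $n$.

Smaller supports are known for sparse targets, under restricted eigenvalue conditions (Bickel, Ritov and Tsybakov, 2009), or with small noise and a non-degenerate dual certificate (Duval and Peyré, 2015). Dual certificates are applied to rectified networks in (Del Grande, Brune and Carioni, 2026). It is also known that a network of bounded weight is *close* to a small network (Makovoz, 1996; Bach, 2017; Siegel and Xu, 2024), but that small network is not in general an optimum.

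The closest work is in statistics. For the squared loss and Gaussian noise, Stein's formula identifies the expected rank of the active set of the Lasso with its degrees of freedom (Tibshirani and Taylor, 2012). Meyer and Woodroofe (2000) used such an identity to show that one-dimensional isotonic regression has $O(n^{1/3})$ pieces on average, which is our exponent for $d=1$. Combined with risk bounds, that route can also give bounds in expectation for Gaussian least squares over networks. Our argument treats all convex losses, allows non-Gaussian noise, and gives exponential tails. Polyanskiy and Wu (2020) found a related "self-regularization" for one-dimensional mixture models, by counting zeros of analytic functions.

## 2 Core Ideas

Suppose that the optimal network has $k$ units. Double its output weights, and move the targets so that the residuals stay the same. The doubled network is optimal for the new targets, because the penalty is linear in weights of fixed sign. We will see that this operation on targets is one-to-one and multiplies volume by $2^k$. Yet it moves the targets only by the output of a network of bounded weight, and such outputs form a thin subset of $\mathbb R^n$. **There is not enough room for a large expansion, so large values of $k$ must be rare.**

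**Definition 2.1.** *Given inputs $x_1,\dots,x_n$, let*
$$A=\{\pm(h(x_1),\dots,h(x_n)):h\in\mathcal H\}\subset\mathbb R^n .$$
*We assume that $A$ is compact, and write $K$ for its convex hull. A* network *is a finitely supported function $w:A\to[0,\infty)$; negative output weights are accounted for by the symmetry of $A$. Its output is $F_w=\sum_aw_aa$, its weight is $\|w\|_1=\sum_aw_a$, and its number of units $k(w)$ is the size of its support. Given a convex function $L:\mathbb R^n\to[0,\infty)$, a number $\lambda>0$ and a noise vector $\xi\in\mathbb R^n$, its cost is*
$$C_\xi(w)=L(F_w-\xi)+\lambda\|w\|_1. \tag{1}$$
*An* optimum *is a global minimizer of $C_\xi$.*

The inputs, $L$ and $\lambda$ are arbitrary, but are fixed before $\xi$ is drawn. There are two main instances.

- **Regression.** The targets are $y_t=f^*(x_t)+\xi_t$ for any function $f^*$, and the loss is any non-negative convex function of $\hat y-y$.
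- **Classification.** For any labels $y_t=\pm1$, take $L(z)=\sum_t(1-y_tz_t)_+$. This is the program of Bengio et al. (2006, Section 3), with the required margin $1$ replaced by $1+y_t\xi_t$. The logistic and exponential losses are handled in the same way.

We start with the case where $A$ is finite and $L$ is strictly convex. All optima then have the same output $F(\xi)$, and hence the same weight. By uniqueness and compactness, $F(\xi)$ is continuous in $\xi$.

Call an optimum *basic* if its support is linearly independent. An optimum with the fewest units is basic. Indeed, suppose that $\sum_au_aa=0$ for some $u\ne0$ carried by the support. Then $\sum_au_a=0$, since otherwise a small step along $u$ or $-u$ would lower the cost. We can therefore move along $u$, at constant cost, until a weight vanishes.

The next lemma is the source of both our upper bound and our sharp lower bound. Its proof splits space according to the active set, as in proofs of Steiner formulas (McCoy and Tropp, 2014) and of the degrees-of-freedom identity.

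**Lemma 2.2.** *Let $A$ be finite and $L$ strictly convex. Let $k(\xi)$ be the smallest number of units of a basic optimum. For every $\tau>-1$ and every Borel function $q\ge0$,*
$$\int_{\mathbb R^n}(1+\tau)^{k(\xi)}\,q\big(\xi+\tau F(\xi)\big)\,d\xi=\int_{\mathbb R^n}q(z)\,dz. \tag{2}$$
*The same holds with "largest" in place of "smallest".*

*Proof.* Put $T_\tau(\xi)=\xi+\tau F(\xi)$, and let $w$ be optimal for $\xi$. For $u$ small enough, $w+u\ge0$ if and only if $(1+\tau)w+u\ge0$, and in that case
$$C_{T_\tau(\xi)}\big((1+\tau)w+u\big)=C_\xi(w+u)+\lambda\tau\|w\|_1 .$$
So $(1+\tau)w$ is a local minimizer for $T_\tau(\xi)$, and by convexity a global one. In particular $F(T_\tau(\xi))=(1+\tau)F(\xi)$. It follows that $T_\tau$ is a bijection with inverse $T_{\tau'}$, where $(1+\tau)(1+\tau')=1$. It also follows that the optima for $\xi$ and for $T_\tau(\xi)$ have the same supports.

Fix an ordering of the subsets of $A$. Let $S(\xi)$ be the first set of size $k(\xi)$ that is the support of a basic optimum. The sets $\Omega_S=\{\xi:S(\xi)=S\}$ partition $\mathbb R^n$, and $T_\tau$ maps each onto itself.

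These sets are Borel. An independent set $S$ is an optimal support exactly when $F(\xi)$ is a strictly positive combination of $S$ and the minimum of (1) over networks carried by $S$ equals the overall minimum. Both minima are finite convex functions of $\xi$, hence continuous.

Fix $S$. Let $V$ be its span, of dimension $|S|$, and let $\ell$ be the linear form on $V$ that equals 1 on $S$. For $\xi\in\Omega_S$ the optimal weights on $S$ are strictly positive. So $F(\xi)$ is a local minimizer, and hence the unique minimizer, of
$$f\mapsto L(f-\xi)+\lambda\ell(f),\qquad f\in V .$$
Replacing $\xi$ by $\xi+v$, with $v\in V$, translates this function by $v$ and adds a constant. Thus, whenever $\xi$ and $\xi+v$ both lie in $\Omega_S$,
$$F(\xi+v)=F(\xi)+v,\qquad T_\tau(\xi+v)=T_\tau(\xi)+(1+\tau)v .$$
Since $F(\xi)\in V$, the map $T_\tau$ sends each slice $\Omega_S\cap(z+V)$ onto itself, and on that slice it is a dilation of ratio $1+\tau$. Change variables in each slice, integrate over $z\in V^\perp$, and sum over $S$. $\square$

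## 3 Sublinear Number of Hidden Neurons

We now return to a general compact $A$ and a general convex $L$. Suppose that $\xi$ has a continuous density $p$, and put
$$Z(B)=\int_{\mathbb R^n}\sup_{f\in BK}p(z-f)\,dz .$$
This is the integral introduced by Shtarkov (1987) for universal coding. It involves neither $L$ nor $\lambda$.

**Theorem 3.1.** *Let $(B_j,\delta_j)$ be a finite or countable family of pairs of positive numbers. With probability at least $1-\sum_j\delta_j$, there is an optimum $w$ with at most $n$ units such that*
$$k(w)\le\log_2\frac{Z(B_j)}{\delta_j}\qquad\text{for every $j$ with }\|w\|_1<B_j. \tag{3}$$
*If $A$ is finite and $L$ is strictly convex, then with the same probability (3) holds for every basic optimum.*

*Proof.* Consider first the finite, strictly convex case, and let $k(\xi)$ be the largest size of a basic optimum. Put $q(z)=\sup_{f\in BK}p(z-f)$. If $F(\xi)\in BK$, then $p(\xi)\le q(\xi+F(\xi))$. Lemma 2.2 with $\tau=1$ therefore gives
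$$\mathbb E\big[2^{k(\xi)}\,\mathbf 1\{F(\xi)\in BK\}\big]\le Z(B). \tag{4}$$
A network of weight below $B$ has its output in $BK$. So (3) follows from Markov's inequality and a union bound.

In the general case, let $A_i\subset A$ be a finite symmetric $1/i$-net of $A$, and let $L_i(z)=L(z)+\|z\|^2/i$. Write $C^i_\xi$ for the corresponding cost. Replacing $A$ by $A_i$ can only decrease $Z$. Hence, for each $i$, the $i$-th problem has a basic optimum $w^i$ satisfying (3) with probability at least $1-\sum_j\delta_j$. With at least the same probability, this happens for infinitely many $i$. Fix such a $\xi$.

These $w^i$ have at most $n$ units, and $\lambda\|w^i\|_1\le L(-\xi)+\|\xi\|^2$. Along a subsequence the number of units is constant, and the units and their weights converge. Let $w$ be the limit network. Given any network $u$, move each of its units to a nearest point of $A_i$ to obtain $u^i$. Then
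$$C_\xi(w)=\lim C^i_\xi(w^i)\le\lim C^i_\xi(u^i)=C_\xi(u),$$
so $w$ is optimal. Finally $k(w)\le k(w^i)$, and $\|w\|_1<B_j$ implies $\|w^i\|_1<B_j$ for large $i$ in the subsequence. Thus $w$ satisfies (3). $\square$

**Bounding the Integral**

Call $\xi$ *$\sigma$-regular* if its coordinates are independent, with positive continuous densities $p_t$, and there are functions $\psi_t$ such that, for all real $z$ and $a$,
$$p_t(z-a)\le p_t(z)\,e^{a\psi_t(z)+a^2/(2\sigma^2)},\qquad \mathbb E\,e^{a\psi_t(\xi_t)}\le e^{a^2/(2\sigma^2)} .$$
Gaussian noise of variance $\sigma^2$ qualifies, with $\psi_t(z)=z/\sigma^2$. So does Laplace noise with density $e^{-|z|/\sigma}/(2\sigma)$, with $\psi_t(z)=\operatorname{sign}(z)/\sigma$. Student and Cauchy noise qualify with $\sigma$ proportional to their scale: take $\psi_t=-(\log p_t)'$, which is centered, bounded and Lipschitz.

For $U\subset\mathbb R^n$, let $N(U,r)$ be the least number of Euclidean balls of radius $r$, centered in $U$, that cover $U$. Let $\omega(U)=\mathbb E\sup_{f\in U}g\cdot f$, where $g$ is a standard Gaussian vector. The symbol $\lesssim$ hides a constant factor. We use three standard inequalities, all with absolute constants (Vershynin, 2018, Chapters 7 and 8).

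- (Sudakov) $\log N(U,r)\lesssim\omega(U)^2/r^2$.
- (Dudley) $\omega(U)\lesssim\int_0^\infty\sqrt{\log N(U,\epsilon)}\,d\epsilon$.
- (Talagrand) Suppose that $\mathbb Ee^{\psi\cdot f}\le e^{\|f\|^2/2}$ for all $f$, and that $0\in U\subset\{\|f\|\le r\}$. Then $\sup_{f\in U}\psi\cdot f\lesssim\omega(U)+ur$ with probability at least $1-2e^{-u^2}$.

The next lemma follows the covering method of (Cesa-Bianchi and Lugosi, 2001). For Gaussian noise, $Z$ is the Wills functional of convex geometry and these estimates are known (Mourtada, 2023).

**Lemma 3.2.** *Let $\xi$ be $\sigma$-regular and $U=(B/\sigma)K$. Then, with absolute constants and for every $r>0$,*
$$\log Z(B)\lesssim1+\omega(U), \tag{5}$$
$$\log Z(B)\lesssim1+r^2+\log N(U,r)+\int_0^r\sqrt{\log N(U,\epsilon)}\,d\epsilon. \tag{6}$$

*Proof.* By scaling we may take $\sigma=1$. Cover $U$ by $N(U,r)$ balls, and for each center $c$ put $U_c=\{f-c:f\in U,\ \|f-c\|\le r\}$. Let $\psi=(\psi_t(\xi_t))_t$. Translating the variable of integration separately for each ball gives
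$$Z(B)\le\sum_c\int\sup_{f\in U_c}p(z-f)\,dz\le e^{r^2/2}\sum_c\mathbb E\exp\Big(\sup_{f\in U_c}\psi\cdot f\Big).$$
Integrating Talagrand's tail bound yields
$$\log Z(B)\lesssim1+r^2+\log N(U,r)+\max_c\omega(U_c).$$
For (5), use $\omega(U_c)\le\omega(U)$ and Sudakov's inequality with $r^2=1+\omega(U)$. For (6), use Dudley's inequality, noting that $N(U_c,\epsilon)\le N(U,\epsilon/2)$ and that $N(U_c,\epsilon)=1$ for $\epsilon\ge r$. $\square$

It remains to insert known bounds on the size of $K$. Write $E(\epsilon)=\log N(K,\epsilon\sqrt n)$.

- **Threshold units.** Halfspaces cut $O(m^d)$ subsets out of $m$ points. By the packing lemma (Haussler, 1995; Matoušek, 1999, Section 5.3), $A$ is covered by $O((n/h)^d)$ Hamming balls of radius $h\le n$. Thus $N(A,\epsilon\sqrt n)\lesssim\epsilon^{-2d}$ for $\epsilon\le1$. If a subset of the unit ball of a Hilbert space has covering numbers $O(\epsilon^{-\nu})$, its convex hull has log-covering numbers $O(\epsilon^{-2\nu/(\nu+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Hence $E(\epsilon)\lesssim\epsilon^{-2d/(d+1)}$.
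- **Binary units of VC dimension $V\ge1$.** Here $\omega(K)\lesssim\sqrt{Vn}$, by Dudley's inequality and the VC covering bound (Vershynin, 2018, Section 8.3).
- **Rectified units, with $\|x_t\|\le\rho$.** Gaussian contraction gives $\omega(K)\le2\sqrt{n(1+\rho^2)}$. Moreover, for $\epsilon\le1$, a network of weight 1 is within $\epsilon$, uniformly on the ball, of a network of weight $O(1)$ with $O(\epsilon^{-2d/(d+3)}\log(2+1/\epsilon))$ units (Matoušek, 1996; Bach, 2017, Proposition 1). Rounding its parameters gives $E(\epsilon)\lesssim\epsilon^{-2d/(d+3)}\log^2(2+1/\epsilon)$.
- **Tanh units, with $\|v\|\le\rho$ and $\|x_t\|\le\rho$.** Since tanh is analytic, on a fixed interval it is within $\epsilon/4$ of a polynomial of degree $O(\log(2+1/\epsilon))$. So $K/\sqrt n$ lies within $\epsilon/4$ of the unit ball of a subspace of dimension $O(\log^d(2+1/\epsilon))$. Hence $E(\epsilon)\lesssim\log^{d+1}(2+1/\epsilon)$.

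We can now state the main result.

**Theorem 3.3.** *Let the inputs, the convex loss $L$ and $\lambda>0$ be arbitrary, and let $\xi$ be $\sigma$-regular. With probability at least $1-\delta$, there is an optimum $w$ with at most $n$ units such that*
$$k(w)\le c\,\kappa(s)+\log_2\frac1\delta,\qquad s=2+\frac{\sqrt n\,\|w\|_1}{\sigma},$$
*where $\kappa$ and $c$ are as follows.*

| | Hidden units | $\kappa(s)$ | $c$ depends on |
|---|---|---|---|
| (a) | threshold | $s^{2d/(2d+1)}$ | $d$ |
| (b) | any $\pm1$-valued class of VC dimension $V\ge 1$ | $\sqrt V\,s$ | nothing |
| (c) | rectified, inputs of norm at most $\rho$ | $s^{2d/(2d+3)}\log^2s$ | $d,\rho$ |
| (d) | rectified, inputs of norm at most $\rho$ | $s$ | $\rho$ |
| (e) | tanh, inputs and $v$ of norm at most $\rho$ | $\log^{d+1}s$ | $d,\rho$ |

*In cases (a) and (b), if $L$ is strictly convex, the bound holds for every basic optimum.*

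*Proof.* Let $B=b\sigma/\sqrt n$ with $b\ge2$. We claim that $\log Z(B)\lesssim\kappa(b)$. In cases (b) and (d) this is (5).

In the other cases use (6), where $\log N(U,\epsilon)=E(\epsilon/b)$. If $E(\epsilon)\lesssim\epsilon^{-\alpha}$ with $\alpha<2$, then
$$\log Z(B)\lesssim1+r^2+(b/r)^\alpha+r\,(b/r)^{\alpha/2}.$$
The choice $r=b^{\alpha/(2+\alpha)}$ makes this $O(b^{2\alpha/(2+\alpha)})$. Taking $\alpha=2d/(d+1)$ gives (a). Taking $\alpha=2d/(d+3)$ gives (c), where the logarithms in $E$ cost a factor $O(\log^2b)$. For (e), take $r=1$.

Now apply Theorem 3.1 with $B_j=2^j\sigma/\sqrt n$ and $\delta_j=2^{-j}\delta$, for $j\ge1$. The least $j$ with $\|w\|_1<B_j$ satisfies $2^j\le2s$. For this $j$,
$$k(w)\le\log_2Z(B_j)+j+\log_2(1/\delta),$$
and the first two terms are $O(\kappa(s))$. $\square$

For threshold units and a strictly convex loss, the theorem thus bounds whichever optimum ConvexNN returns, once linear dependencies among its units have been removed as in Section 2.

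For fixed weight and noise level, case (b) gives $O(\sqrt{dn})$ threshold units in any dimension. It also applies when each unit is itself a deep network with binary output. Case (d) gives $O(\sqrt n)$ rectified units with no dependence on $d$. In case (e), noise of any inverse-polynomial size already gives a polylogarithmic number of units.

The weight of the optimum is easy to bound in advance, as the next two corollaries show.

**Corollary 3.4 (hinge loss).** *Take any $n$ labeled examples in $\mathbb R^d$, threshold units, and $\lambda=\gamma n$ with $0<\gamma\le1$. Perturb the margins by independent Gaussians of variance $\sigma^2\le1$. With probability at least $1-\delta-e^{-n/2}$, there is an optimum with at most*
$$c_d\left(\frac n{\gamma^2\sigma^2}\right)^{d/(2d+1)}+\log_2\frac1\delta$$
*units.*

*Proof.* By Gaussian concentration, $\sum_t|\xi_t|\le2n$ with probability at least $1-e^{-n/2}$. Every optimum then satisfies $\lambda\|w\|_1\le C_\xi(0)\le3n$. Apply Theorem 3.3(a). $\square$

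For fixed $\gamma$, this bound is $o(n)$ as soon as $\sigma\gg n^{-(d+1)/(2d)}$.

**Corollary 3.5 (squared loss).** *Let $y_t=f^*(x_t)+\xi_t$, where $f^*$ is a threshold network of any width and of weight at most $B$, and the $\xi_t$ are independent Gaussians of variance $\sigma^2$. Use the loss $\frac12(\hat y-y)^2$ and any $\lambda\ge c_0\sigma\sqrt{n(d+\log(1/\delta))}$, where $c_0$ is a suitable absolute constant. With probability at least $1-2\delta$, every basic optimum has at most*
$$c_d\left(1+B^2n/\sigma^2\right)^{d/(2d+1)}+\log_2\frac1\delta$$
*units.*

*Proof.* The bound $\omega(K)\lesssim\sqrt{dn}$ and Gaussian concentration give $\max_{a\in A}\xi\cdot a\le\lambda/2$ with probability at least $1-\delta$. Comparing an optimum with $f^*$ then gives
$$\lambda\|w\|_1\le\xi\cdot(F_w-f^*)+\lambda B\le\tfrac\lambda2(\|w\|_1+B)+\lambda B .$$
So $\|w\|_1\le3B$, and Theorem 3.3(a) applies. $\square$

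**Several Outputs**

Theorem 3.1 does not require $L$ to be a sum over coordinates. It therefore covers networks with $o$ outputs and losses such as the softmax cross-entropy. One works in $\mathbb R^{no}$, with the vectors $a\otimes e_j$ as units for the entrywise $L^1$ penalty. For the group penalty the units are $a\otimes u$ with $\|u\|=1$.

## 4 Matching Lower Bounds

In this section we show that the noise cannot be dropped, and that the exponents in Theorem 3.3(a) and (c) cannot be lowered. Constants may depend on $d$.

**Without Noise**

**Proposition 4.1.** *Let $m\ge3$ be odd, $n=2m$ and $0<\lambda\le n/4$. There are $n$ labeled examples in the plane for which, with threshold units, the hinge loss and $\xi=0$, the optimum is unique, has weight below 3, and has $n/2+1$ units.*

*Proof.* Put a positive example at each vertex of a regular $m$-gon, and $m$ negative examples at its center. Define
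$$\mu_t=\frac{2\lambda}{m+1}\ \text{ for positive examples},\qquad \mu_t=\frac{\lambda(m-1)}{m(m+1)}\ \text{ for negative examples}.$$
These numbers lie in $(0,1)$.

If $a\in A$ equals $1$ at the center, then $\sum_t\mu_ty_ta_t\le\lambda$, with equality only for the constant unit. If $a$ equals $-1$ at the center, it is positive on at most $(m+1)/2$ consecutive vertices. Again $\sum_t\mu_ty_ta_t\le\lambda$, with equality exactly for the $m$ arcs of $(m+1)/2$ vertices. Since $(z)_+\ge\mu_tz$, with equality only at $z=0$,
$$C_0(w)\ge\sum_t\mu_t+\sum_aw_a\Big(\lambda-\sum_t\mu_ty_ta_t\Big)\ge\sum_t\mu_t .$$
Equality holds throughout exactly when $F_w=y$ and only these $m+1$ units are used.

Equal outputs at neighboring vertices force equal weights on arcs whose starting points differ by $(m+1)/2$. This number is coprime to $m$, so all arcs have the same weight. The equation $F_w=y$ then has a unique solution: weight $2/(m+1)$ on each arc and $(m-1)/(m+1)$ on the constant unit. $\square$

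**Networks That Fit Noise**

The remaining bounds come from showing that the optimum fits the noise well, and that this takes many units. We need a large family of networks of small weight. As in the entropy lower bound of Siegel and Xu (2024), we use oscillating ridge functions in many directions.

Let $X=\{0,1/m,\dots,(m-1)/m\}^d$, let $n_0=m^d$, and let $R$ be an integer with $1\le R\le m/8$. Let $\Theta$ be the set of the $R^{d-1}$ directions $\theta=(1,j/R)$, with $j\in\{0,\dots,R-1\}^{d-1}$. Note that $0\le\theta\cdot x<d$ on $X$.

**Lemma 4.2.** *There is a finite family $\mathcal G$ of functions on $X$, each of the form*
$$g(x)=\sqrt{R/n_0}\,\sum_{\theta\in\Theta}G_\theta(\theta\cdot x),$$
*with the following properties.*

1. *Each $G_\theta$ is smooth, vanishes at $0$ and $d$, and satisfies $|G_\theta'|\le6\pi R$ and $|G_\theta''|\le(6\pi R)^2$.*
2. *$\|g\|^2\le2^{d-1}R^d$, where the norm is that of $\mathbb R^X$.*
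3. *Let $\zeta\in\mathbb R^X$ have independent coordinates, all standard Gaussian or all sums of two independent random signs. Then $\max_{g\in\mathcal G}\zeta\cdot g\ge c_1R^d$ with probability at least $1-c_1^{-1}e^{-c_1R^d}$, for a constant $c_1>0$.*

*Proof.* Let
$$\Phi(u)=\frac1R\sum_{|l|<R}\Big(1-\frac{|l|}R\Big)e^{2\pi \mathrm{i}lu}$$
be the normalized Fejér kernel. It is non-negative, $\sum_{i=0}^{R-1}\Phi(u-i/R)=1$, and $\int_0^1\Phi^2\ge1/(2R)$. Put
$$\phi_i(u)=\Phi(u-i/R)\sin(4\pi Ru),\qquad 0\le i<R.$$
The frequencies $l$ of $\phi_i$ satisfy $R<|l|<3R$, and $\int_0^1\phi_i^2\ge1/(4R)$. The family $\mathcal G$ is obtained by taking $G_\theta=\sum_i\epsilon_{\theta,i}\phi_i$, for all choices of the $R^d$ signs $\epsilon_{\theta,i}$. Then $|G_\theta|\le1$, and Bernstein's inequality for trigonometric polynomials gives property 1.

Write $G_\theta(u)=\sum_la_{\theta,l}e^{2\pi\mathrm{i}lu}$, so that $\sum_l|a_{\theta,l}|^2\le1$. Terms with different $l$ are orthogonal on $X$, by summation over the first coordinate.

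For fixed $l$ we use the large sieve inequality (Montgomery, 1978): if the numbers $\alpha_j$ are $1/m$-separated modulo 1, then
$$\sum_{h=0}^{m-1}\Big|\sum_jb_je^{2\pi\mathrm{i}\alpha_jh}\Big|^2\le2m\sum_j|b_j|^2 .$$
The numbers $\alpha_j=lj/(Rm)$, for $0\le j<R$, qualify: they are at least $1/m$ apart and lie in an interval of length less than $1/2$. Applying the inequality in each of the other $d-1$ coordinates gives
$$\|g\|^2\le\frac R{n_0}\,m\,(2m)^{d-1}\sum_{\theta,l}|a_{\theta,l}|^2\le2^{d-1}R^d .$$

Finally, let $\phi_{\theta,i}(x)=\sqrt{R/n_0}\,\phi_i(\theta\cdot x)$. Since $\phi_i^2$ has degree less than $m$, its average over the first coordinate equals its integral. Hence $\|\phi_{\theta,i}\|\ge1/2$. We have
$$\max_{g\in\mathcal G}\zeta\cdot g=\sum_{\theta,i}|\zeta\cdot\phi_{\theta,i}|,$$
whose mean is $\gtrsim R^d$, directly in the Gaussian case and by Khintchine's inequality in the other. This is a convex function of $\zeta$, with Lipschitz constant $O(R^{d/2})$ by property 2. Gaussian concentration, or Talagrand's concentration inequality for convex Lipschitz functions of bounded variables (Vershynin, 2018, Section 5.2), gives property 3. $\square$

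By property 1, for $u\in[0,d]$,
$$G_\theta(u)=\frac12\int_0^dG_\theta'(b)\operatorname{sign}(u-b)\,db. \tag{7}$$
On a finite set of inputs, such an integral is a finite threshold network. So each $g\in\mathcal G$ is the output of a threshold network of weight at most
$$W=3\pi d\,R^{d+1/2}/\sqrt{n_0}.$$

**Squared Loss**

The next theorem matches Corollary 3.5 up to a constant factor.

**Theorem 4.3.** *For each $d\ge1$ there is $c>0$ with the following property. Let $n=3m^d$, let $B,\sigma>0$ and $0<\lambda\le Bn/3$, and put*
$$\kappa=\min\{n,(B^2n/\sigma^2)^{d/(2d+1)}\}.$$
*There are $n$ inputs and a threshold network $f^*$ of weight at most $B$ such that, for the regression problem of Corollary 3.5 with this $\lambda$, every optimum has at least $c\kappa$ units with probability at least $1-c^{-1}e^{-c\kappa}$.*

*Proof.* We may assume that $\kappa$ exceeds a large constant, since otherwise the statement is empty for small $c$. Take the largest integer $R\le m/8$ with $\sigma W\le B/2$. Then $R^d\gtrsim\kappa$.

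The inputs are the points of $X$, together with $n_0$ copies of each of the two points $x^\pm=(\pm2d,0,\dots,0)$. Extend each $g\in\mathcal G$ by zero at $x^\pm$. Call a unit *aligned* if it equals $1$ at $x^+$ and $-1$ at $x^-$. The units $\operatorname{sign}(\theta\cdot x-b)$, with $\theta\in\Theta$ and $0\le b\le d$, are aligned.

For a small constant $\eta\in(0,1)$, define
$$f_0(x)=\eta\sigma\sqrt{R/n_0}\,\sum_\theta3\pi R\int_0^d\operatorname{sign}(\theta\cdot x-b)\,db .$$
This network has weight $\eta\sigma W\le B/2$. For every $g\in\mathcal G$, the vector $f_0+\eta\sigma g$ is a non-negative combination of aligned units. This follows from (7) and $|G_\theta'|\le6\pi R$, together with $\int_0^dG_\theta'=0$ for the values at $x^\pm$.

Let
$$r(x)=\frac\lambda{4n_0}\big(\operatorname{sign}(x^{(1)}-d)+\operatorname{sign}(x^{(1)}+d)\big),$$
where $x^{(1)}$ is the first coordinate, and take $f^*=f_0+r$. Its weight is at most $B$. The vector $r$ vanishes on $X$ and equals $\pm\lambda/(2n_0)$ at $x^\pm$. Hence $r\cdot a\le\lambda$ for all $a\in A$, with equality for aligned units. Up to a term independent of $w$, the cost is
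$$\tfrac12\|F_w-f_0-\xi\|^2+\big(\lambda\|w\|_1-r\cdot F_w\big).$$
The second term is non-negative, and it vanishes for networks of aligned units.

Put
$$\Gamma(f)=\log\frac{p(\xi-f)}{p(\xi)}=\frac{\xi\cdot f-\|f\|^2/2}{\sigma^2}.$$
Comparing the optimum with $f_0+\eta\sigma g$, we obtain, on the event of Lemma 4.2,
$$\Gamma(F(\xi)-f_0)\ge\max_g\Gamma(\eta\sigma g)\ge(\eta c_1-\eta^22^{d-2})R^d=c_2R^d, \tag{8}$$
where $c_2>0$ if $\eta$ is small enough.

Let $k(\xi)$ be the smallest number of units of an optimum. Apply Lemma 2.2 with $\tau=-1/2$ and $q(z)=p(z+f_0/2)$:
$$\mathbb E\Big[2^{-k(\xi)}\exp\Gamma\big(\tfrac12(F(\xi)-f_0)\big)\Big]=1 .$$
Since $\Gamma$ is concave and $\Gamma(0)=0$, we have $\Gamma(f/2)\ge\Gamma(f)/2$. By Markov's inequality, outside an event of probability $e^{-c_2R^d/4}$,
$$k(\xi)\log2\ge\tfrac12\Gamma(F(\xi)-f_0)-\tfrac14c_2R^d .$$
Together with (8), this gives $k(\xi)\log2\ge c_2R^d/4$. $\square$

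**Hinge Loss**

For the loss considered by Bengio et al. (2006), Theorem 3.3(a) is optimal up to a logarithm.

**Theorem 4.4.** *Let $n=3m^d$ be large, and let $n^{-(d+1)/(2d)}\le\sigma\le1/(2\log n)$. There are $n$ labeled examples and a $\lambda>0$ such that, with threshold units, the hinge loss and Laplace noise of scale $\sigma$, with probability at least $1/2$ every optimum satisfies*
$$k(w)\gtrsim\frac{(1+\|w\|_1)\,(n/\sigma^2)^{d/(2d+1)}}{\log n}.$$

*Proof.* Put two positive examples and one negative example at each point of $X$. Take the largest integer $R\le m/8$ with $\sigma W\le1$. The lower bound on $\sigma$ ensures that $R^d\gtrsim(n/\sigma^2)^{d/(2d+1)}$. With probability at least $1-1/n$, all $|\xi_t|\le1$.

Write the output of a network as $1+f$, and put
$$\Gamma(f)=\frac1\sigma\sum_{t:\,y_t=1}\big(|\xi_t|-|\xi_t-f(x_t)|\big).$$
A positive example has loss $\frac12|\xi_t-f|+\frac12(\xi_t-f)$. A negative example has loss $(2+f-\xi_t)+(\xi_t-2-f)_+$. The terms linear in $f$ cancel at each point of $X$. So, up to a term independent of $w$, the cost is
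$$-\frac\sigma2\Gamma(f)+\sum_{t:\,y_t=-1}(\xi_t-2-f(x_t))_++\lambda\|w\|_1. \tag{9}$$

Let $\zeta_x$ be the sum of the signs of $\xi_t$ over the two positive examples at $x$, and let $g\in\mathcal G$ maximize $\zeta\cdot g$. The magnitudes $|\xi_t|$ are independent of $g$. For every real $a$,
$$|\xi_t|-|\xi_t-a|\ge a\operatorname{sign}(\xi_t)-2(|a|-|\xi_t|)_+,\qquad\mathbb E(|a|-|\xi_t|)_+\le\frac{a^2}{2\sigma}.$$
By Markov's inequality, $\Gamma(\eta\sigma g)\ge\eta\,\zeta\cdot g-20\eta^2\|g\|^2$ with probability at least $0.9$. For a small constant $\eta\in(0,1)$, Lemma 4.2 then gives $\Gamma(\eta\sigma g)\ge c_3R^d$, with $c_3>0$, with probability at least $0.8$.

Choose $\lambda=c_3\sigma R^d/8$. The network $1+\eta\sigma g$ has weight at most 2. Since $|\eta\sigma g|\le1$, the middle term of (9) vanishes for it. Every optimum therefore satisfies
$$\Gamma(f)\ge c_3R^d\big(\tfrac12+\tfrac14\|w\|_1\big). \tag{10}$$
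Also $\lambda\|w\|_1\le C_\xi(0)\le2n$, so $\|w\|_1\lesssim n^2$.

On the other hand, $e^{\Gamma(f)}$ is a likelihood ratio, and so has mean 1 for each fixed $f$. Rounding the weights of a network with $k$ units to multiples of $\sigma/(nk)$ changes $\Gamma$ by at most 1. Since $k\le|A|\lesssim n^d$, there are $n^{O(k)}$ rounded networks of weight $O(n^2)$. By Markov's inequality and a union bound over these networks and over $k$, with probability at least $0.9$ every network of weight $O(n^2)$ satisfies
$$\Gamma(f)\lesssim(k(w)+1)\log n. \tag{11}$$
Since $R^d/\log n\to\infty$, (10) and (11) give the result. $\square$

**Rectified Units**

**Proposition 4.5.** *Take the inputs $X$, so that $n=m^d$. Use rectified units, the loss $\frac12(\hat y-y)^2$, and targets $y=\xi$ that are independent Gaussians of variance $\sigma^2$. For every sufficiently large integer $R\le m/8$ there is a $\lambda$ such that, with probability at least $1/2$, every optimum satisfies*
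$$(k(w)+1)\log n\gtrsim\max\{R^d,\ s^{2d/(2d+3)}\},\qquad s=2+\sqrt n\,\|w\|_1/\sigma .$$

*Proof.* By scaling, take $\sigma=1$. On $[0,d]$ we have
$$G_\theta(u)=G_\theta'(0)\,(u)_++\int_0^dG_\theta''(b)\,(u-b)_+\,db .$$
By Carathéodory's theorem, each $g\in\mathcal G$ is thus the output of a rectified network of weight $O(R^{d+3/2}/\sqrt n)$.

With $\Gamma$ as in the proof of Theorem 4.3, the cost is $-\Gamma(F_w)+\lambda\|w\|_1$ plus a constant. As in (8), $\max_g\Gamma(\eta g)\ge c_2R^d$ with probability at least $0.9$. Take $\lambda$ to be a small constant times $\sqrt n\,R^{-3/2}$. Comparing an optimum with $\eta g$ gives
$$\Gamma(F_w)\gtrsim R^d+sR^{-3/2}\ge\max\{R^d,s^{2d/(2d+3)}\}.$$

We may assume $k(w)\le n$, since removing linear dependencies changes neither the output nor the weight of an optimum. With probability at least $0.9$ we have $\|\xi\|^2\le10n$, and then $\|w\|_1\le5n/\lambda\le n^{O(1)}$. On this event, rounding the input and output weights to precision $n^{-O(1)}$ changes $\Gamma$ by at most 1. The union bound that proved (11) applies again and completes the proof. $\square$

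## 5 Conclusion

Under continuous noise, the exact optimum of a convex neural network needs far fewer units than the representer bound allows. Inequality (4) controls the number of units for every convex loss. For threshold units, at fixed weight and noise level, it replaces $n+1$ by the optimal order $n^{d/(2d+1)}$. The same change of variables, run in the opposite direction, gives the matching lower bound.

The results concern the size of the optimum, and do not make the search for a new hidden unit any cheaper. They also leave open classification with unperturbed margins. By Proposition 4.1, a sublinear bound in that setting would need some other assumption on the data.

## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18.

Bengio, Y., Le Roux, N., Vincent, P., Delalleau, O., and Marcotte, P. (2006). Convex neural networks. In *Advances in Neural Information Processing Systems 18*.

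Bickel, P., Ritov, Y., and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37.

Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F., and Weiss, P. (2019). On representer theorems and convex regularization. *SIAM Journal on Optimization*, 29.

Cesa-Bianchi, N. and Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43.

Del Grande, L., Brune, C., and Carioni, M. (2026). A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785.

Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 15.

Ergen, T., Gulluk, H. I., Lacotte, J., and Pilanci, M. (2023). Globally optimal training of neural networks with threshold activation functions. In *ICLR*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69.

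Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory*, 85.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177.

Matoušek, J. (1999). *Geometric Discrepancy*. Springer.

McCoy, M. and Tropp, J. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete and Computational Geometry*, 51.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28.

Montgomery, H. (1978). The analytic principle of the large sieve. *Bulletin of the American Mathematical Society*, 84.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Parhi, R. and Nowak, R. (2021). Banach space representer theorems for neural networks and ridge splines. *Journal of Machine Learning Research*, 22.

Pilanci, M. and Ergen, T. (2020). Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. In *ICML*.

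Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Rätsch, G., Demiriz, A., and Bennett, K. (2002). Sparse regression ensembles in infinite and finite hypothesis spaces. *Machine Learning*, 48.

Rosset, S., Swirszcz, G., Srebro, N., and Zhu, J. (2007). $\ell_1$ regularization in infinite dimensional feature spaces. In *COLT*.

Shtarkov, Y. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23.

Siegel, J. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics*, 40.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

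Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
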